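# A SHARP WIDTH THRESHOLD FOR UNBALANCED GRADIENT DESCENT IN DENSELY SAMPLED MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study gradient descent on the matrix completion objective of Vu and Raich, which pulls one factor towards a scaled orthonormal frame. The rank is unknown, and the factors may have many more columns than needed. The target is an incoherent $m\times n$ matrix whose entries are observed independently with probability $p$. One factor starts at a random frame and the other at zero. We assume that the scale of the frame is large, and that $p\min(m,n)$ exceeds $\sqrt m$ by a polynomial in the rank, incoherence, condition number and $\log(mn)$. Under these assumptions we prove a sharp threshold at width $k=pm$, the expected number of observations per column. Below it, the iterates converge to the target exactly, even when there are more parameters than observations, and we determine the linear rate in closed form to leading order. Above it, they converge to a wrong interpolant, whose error we also determine.

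## 1. INTRODUCTION

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ given a subset of its entries [2]. A standard approach runs gradient descent (GD) on a factorization $AB^\top$. Vu and Raich [1] added a penalty that drives $A^\top A$ to $cI$, and expressed the local rate of GD as the spectral radius of a large matrix. Their theorem requires factors with exactly $r$ columns, a start near the solution, and a non-singularity hypothesis. Their experiments converge from random starts.

In practice $r$ is unknown, and one uses factors of some width $k>r$. Changing one unobserved entry of $M$ then gives another matrix of rank at most $k$ that fits the data. So $M$ is only one point in a continuum of global minimizers, and a local argument cannot tell whether GD selects it.

With known rank and spectral initialization, GD recovers $M$ from a number of entries nearly linear in the dimension [3, 4]. Another non-convex method attains the optimal order [5]. GD from a small initialization was analyzed in [6] for rank one and in [7] for positive semidefinite matrices. The closest result is [7], which allows any width. For $k>r$, however, it bounds the error at a prescribed time by a multiple of the initialization scale, and does not give convergence to $M$.

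Unbalanced factors are known to give linear convergence in overparameterized factorization [8] and matrix sensing [9]. Orthonormal factors have a similar effect in sensing [10]. The analysis in [9] uses a restricted isometry property of order $2k+1$, under which $M$ is the only rank-$k$ fit. In the opposite direction, wide models with a large initialization can train lazily and fail to complete the matrix [11, 12].

This paper locates the boundary between these behaviors for the algorithm of [1], started at a random frame $A_0$ and $B_0=0$. Suppose that $r$, the incoherence and the condition number are bounded. Suppose also that $p\min(m,n)/\sqrt m$ and $c/(\sigma_1(m/k)^{1/4})$ exceed a fixed power of $\log(mn)$, and that the step size satisfies $\eta\le 1/(4c)$. Here $\sigma_1\ge\dots\ge\sigma_r$ are the singular values of $M$. For fixed $\varepsilon>0$, the following holds with probability tending to one.

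- If $r\le k\le(1-\varepsilon)pm$, then $A_tB_t^\top\to M$ at the linear rate
$$1-(1+o(1))\,\frac{\eta\sigma_r^2}{c}\cdot\frac{pm-k}{m-k}.$$
- If $(1+\varepsilon)pm\le k\le m$, then GD converges to a global minimizer with relative squared error
$$1-p+p\,\frac{m-k}{k-pm}+o(1).$$

Theorem 1 gives the non-asymptotic statement. We know of no earlier work that identifies this threshold or this rate. Our sampling requirement is stronger than those of [3–7], and our $c$ is larger than the balanced value recommended in [1].

The first statement is the main contribution. Its proof eliminates $B$ by variable projection [14] and confines $A$ near a fixed subspace of dimension $k+r$. There the dynamics reduce to a noisy power method (cf. [16]). The speed comes from a leave-one-out computation of the kind used to study inversion bias [15]. The second statement combines a lazy-training argument with a minimum-norm interpolation formula of the type found in [13].

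**Notation** We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The projector onto the column space of $X$ is $P_X$. Also, $P_X^\perp=I-P_X$ and $X^+=(X^\top X)^{-1}X^\top$. The matrix with columns $z_1,\dots,z_n$ is $[z_j]$. The columns of $M$ and $R$ are $M_j$ and $R_j$, and the rows of $B$ and $V$ are $b_j^\top$ and $v_j^\top$. A set $S\subseteq\{1,\dots,m\}$ is identified with its coordinate projector.

## 2. PROBLEM FORMULATION

Let $M=U\Sigma V^\top$ be a fixed matrix of rank $r\ge1$, with $m,n\ge 2$ and $\kappa=\sigma_1/\sigma_r$. The squared row norms of $U$ and $V$ are at most $\mu r/m$ and $\mu r/n$, respectively. Each position belongs to $\Omega$ independently with probability $p$, and $\mathcal P_\Omega$ sets the other entries to zero. The set of rows observed in column $j$ is $S_j$.

### 2.1. A Gradient Descent Approach

For a width $r\le k\le m$, we use the objective of [1],
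$$f(A,B)=\tfrac12\|\mathcal P_\Omega(AB^\top-M)\|_F^2+\tfrac14\|A^\top A-cI_k\|_F^2,\qquad A\in\mathbb R^{m\times k},\ B\in\mathbb R^{n\times k}.$$

> **Algorithm 1** Gradient descent of width $k$
>
> **Input:** $\mathcal P_\Omega(M)$, $\Omega$, $k$, $c$, $\eta$
>
> 1. Draw $A_0/\sqrt c$ uniformly among orthonormal $k$-frames, independently of $\Omega$. Set $B_0=0$.
> 2. For $t=0,1,\dots$, set $(A_{t+1},B_{t+1})=(A_t,B_t)-\eta\nabla f(A_t,B_t)$.

Let $C_0$ be a large absolute constant. We assume that, for some $L\ge C_0\mu r\kappa\log(mn)$,
$$p\min(m,n)\ge L^{C_0}\sqrt m,\qquad c^2\ge L^{C_0}\sigma_1^2\sqrt{m/k},\qquad 0<\eta\le\frac1{4c}.\tag{1}$$

### 2.2. Conventions and Standard Estimates

Put
$$\delta=L^{-C_0/3},\qquad \rho=\sqrt{k/m},\qquad \nu=(p\min(m,n))^{-1/2},\qquad \gamma=\sigma_1^2/c^2.$$
Then (1) gives
$$\gamma,\ \nu^2,\ \frac{\sqrt k}{pm}\ \le\ \delta^3\rho,\qquad \nu\le\delta^3\sqrt p,\qquad \delta\ge m^{-1/6}.\tag{2}$$

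We write $a\lesssim b$ for $a\le L^Cb$, where $C$ is absolute and **does not depend on $C_0$**. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. The symbols $O(b)$ and $O_F(b)$ denote terms of spectral or Frobenius norm $\lesssim b$. We choose $C_0$ last, so that a positive power of $\delta$ outweighs all hidden factors.

"With high probability" (w.h.p.) means with failure probability at most $(mn)^{-D}$, where the absolute constant $D$ is as large as needed. We use the following standard facts.

- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [17]. If $a=b$, the least one is below $s/\sqrt a$ with probability at most $3s$ [18].
- **(F2)** Let $Y_j$ be independent centered matrices of dimensions at most $m+n$. If $\|Y_j\|\le a$ and $\|\sum\mathbb EY_jY_j^\top\|,\|\sum\mathbb EY_j^\top Y_j\|\le b^2$, then $\sum Y_j=O(a+b)$ w.h.p. [19]. Consequently, i.i.d. vectors of norm at most $a$ satisfy $\|[z_j]\|^2\lesssim n\|\mathbb Ez_1z_1^\top\|+a^2$ w.h.p.
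- **(F3)** A uniform $k$-frame in $\mathbb R^a$, $k<a$, is within Frobenius distance $s$ of any given set of measure at least $1/2$, except with probability $Ce^{-as^2/C}$. The projection of a fixed unit vector onto a uniform $b$-dimensional subspace of $\mathbb R^a$ has squared norm $(b/a)(1+O(b^{-1/2}))$ w.h.p. [20].
- **(F4)** For a set $S$ with independent memberships, $\operatorname{Var}g(S)\le\mathbb E\sum_{i\in S}(g(S)-g(S\setminus i))^2$ (Efron–Stein [21]).

Call $S$ *typical* if $|S|=pm+O(\sqrt{pm})$ and $U^\top SU/p=I+O((pm)^{-1/2})$. By (F2), w.h.p. every $S_j$ is typical, as is every set that differs from it in one element. In particular, $\|S_jM_j\|\lesssim\sqrt{p/n}$.

Also, w.h.p. each row has at most $2pn$ observations. For all matrices $Y,Y_j$ with $m$ rows, this gives
$$\sum_j\|S_jY\|_F^2\le2pn\|Y\|_F^2,\qquad \Big\|\sum_jS_jY_j\Big\|_F^2\le2pn\sum_j\|Y_j\|_F^2.\tag{3}$$
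In particular, $\|[S_jz_j]\|\le\sqrt{2pn}\max_j\|z_j\|$.

## 3. CONVERGENCE ANALYSIS

Replace $M,A,B$ by $M/\sigma_1$, $A/\sqrt c$ and $\sqrt cB/\sigma_1$, keeping $\gamma$ as defined above. Now $\|M\|=1$ and $A_0^\top A_0=I$. With $h=\eta c\le1/4$, $\tau=hp$ and $\theta=\gamma\tau$, one iteration reads
$$A_+=A+\theta RB-hAK,\qquad B_+=B+\tau R^\top A,\tag{4}$$
where $R=\mathcal P_\Omega(M-AB^\top)/p$ and $K=A^\top A-I$.

In Sections 3.1–3.5 we assume $r\le k\le(1-1/L)pm$, so that $\rho\le\sqrt p$. We put
$$q=\frac{pm-k}{p(m-k)}\in[1/L,1],\qquad \lambda=\theta q/\kappa^2.$$

### 3.1. Update Equations

Call $A$ *regular* if $\|K\|\le1/4$ and every $G_j=A^\top S_jA/p$ has its spectrum in $[1/L_1,L_1]$. The number $L_1=L^C$ is fixed in Section 3.2.

For regular $A$, let $B^*(A)$ be the least-squares factor, with rows $b_j^*=G_j^{-1}A^\top S_jM_j/p$. Let $R^*(A)$ be the corresponding value of $R$. Define
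$$F(A)=\tfrac p2\|R^*\|_F^2,\qquad \Phi(A)=-\nabla F(A)=R^*B^*,\qquad X=P_A^\perp U,\qquad x=\|X\|_F.$$

We have $A^\top R^*=0$, $\|b_j^*\|\lesssim n^{-1/2}$ and $\|R_j^*\|\lesssim(pn)^{-1/2}$. Between regular $A$ and $A'$, the vectors $b_j^*$ and $\sqrt pR_j^*$ change by $O(\|S_j(A-A')\|/\sqrt{pn})$. By (3),
$$\|B^*-B^{*\prime}\|_F+\sqrt p\,\|R^*-R^{*\prime}\|_F+\|\Phi(A)-\Phi(A')\|_F\lesssim\|A-A'\|_F.\tag{5}$$

Least squares fits $P_AM_j$ exactly, and the remainder of $M_j$ is $X\Sigma v_j$. Thus (3) also gives
$$\|B^*-M^\top A(A^\top A)^{-1}\|_F+\sqrt p\,\|R^*\|_F+\|\Phi(A)\|_F\lesssim x.\tag{6}$$

**Lemma 1.** *Suppose that $x_0\gtrsim1$ and that $A_0,\dots,A_t$ are regular. Put $\epsilon_s=(1-\tau/(8L_1))^s+\gamma$. Then, for $s\le t$,*
$$B_s=B^*(A_s)+O_F(\epsilon_sx_s),\qquad A_{s+1}=A_s+\theta\Phi(A_s)+\theta O_F(\epsilon_sx_s),\qquad K_{s+1}=O_F(\gamma).$$

*Proof.* The update of $b_j$ is $b_{j,+}=(I-\tau G_j)b_j+\tau G_jb_j^*$, and $\tau G_j\preceq hA^\top A\preceq I$. Hence $\|b_j\|\lesssim n^{-1/2}$ throughout.

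Put $e=\|B-B^*\|_F$ and $\ell=h\|K\|_F/\theta$. By (3), $RB=\Phi+O_F(e)$. Therefore $A^\top RB=O_F(e)$ and $A_+-A=\theta\Phi+\theta O_F(e+\ell)$. Moreover,
$$K_+=K-2h(K+K^2)+\theta(A^\top RB+B^\top R^\top A)+(A_+-A)^\top(A_+-A).$$
With (5) and (6), we obtain for some $L_2=L^C$
$$\begin{aligned}
|x_+-x|&\le\theta L_2(x+e+\ell),\\
e_+&\le(1-\tau/L_1)e+\theta L_2(x+e+\ell),\\
\ell_+&\le(1-h)\ell+hL_2\big(e+\theta(x+e+\ell)^2\big).
\end{aligned}$$
Only the second line needs $A_+$ to be regular.

Let $z=\epsilon x$, and choose $L_3=L^C$ at least as large as $4L_1L_2$, $3\sqrt r$ and $e_0/x_0$. We claim that $e\le L_3z$ and $\ell\le4L_2L_3z$. This holds initially.

If the claim holds at one step, the first line gives $z_+\ge(1-\tau/(4L_1))z$. Since $\gamma x\le z$, the other two lines give
$$e_+\le(1-\tau/(2L_1))L_3z,\qquad \ell_+\le(1-h/2)\,4L_2L_3z.$$
As $h\ge\tau$, the claim persists. The lemma follows, because $\|K\|_F=p\gamma\ell$. ∎

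### 3.2. A Fixed Subspace and a Single Column

Realize $A_0=Y(Y^\top Y)^{-1/2}$, where $Y$ has i.i.d. $N(0,1/m)$ entries. Write
$$A_0=U\alpha+Z(I-\alpha^\top\alpha)^{1/2},\qquad \alpha=U^\top A_0.$$
By rotation invariance, $Z$ is a uniform $k$-frame orthogonal to $U$ and is independent of $\alpha$. The frame $W=[U,Z]$ has the same span as $[U,Y]$. We will show that $A_t$ stays close to this span.

For a set $S$, define
$$\Gamma=W^\top SW/p,\qquad \Delta=\Gamma^{-1}-q^{-1}I,\qquad T=SW\Gamma^{-1}/p,\qquad Q=(S-P_{SW})/p,$$
and let $\pi_i=(P_{SW})_{ii}$. Note that $W^\top T=I$ and $P_W^\perp T=T-W$.

**Lemma 2.** *Fix a typical $S$ and a unit vector $\phi\in\mathbb R^{k+r}$. W.h.p. the spectrum of $\Gamma$ lies in $[4/L_1,L_1/4]$ for some $L_1=L^C$, and*
$$\|\Delta\|\lesssim\frac\rho{\sqrt p},\qquad \max_{i\in S}\Big|\pi_i-\frac k{pm}\Big|\lesssim\frac{\sqrt k}{pm},\qquad \|T\phi\|_\infty\lesssim\frac1{p\sqrt m}.\tag{7}$$
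*Moreover, with probability at least $1-1/(2L)$, all singular values of $\alpha$ are $\asymp\rho$ and all those of $I-\alpha\alpha^\top$ are $\asymp1$.*

*Proof.* The matrix $(S-P_{SU})Y$ is Gaussian on a space of dimension $|S|-r$. By (F1) and $k\le(1-1/L)pm$, its least singular value is $\gtrsim\sqrt p$. Also $\|SY\|\lesssim\sqrt p$. So the singular values of $S[U,Y]/\sqrt p$ are $\asymp1$. The same argument applies to $[U,Y]$. This proves the claims about the spectra of $\Gamma$ and of $I-\alpha\alpha^\top=U^\top P_Y^\perp U$.

The Gram matrices of $S[U,Y]/\sqrt p$ and $[U,Y]$ are both $I+O(\rho/\sqrt p)$ by (F1). Hence $\Gamma=I+O(\rho/\sqrt p)$. Since $q^{-1}=1+O(\rho^2/p)$, the bound on $\Delta$ follows.

For the singular values of $\alpha$, apply (F1) to $U^\top Y$. When $k\le L^4$, use an $r\times r$ submatrix for the lower bound.

The span of $SW$ is the orthogonal sum of the span of $SU$ and a uniform $k$-dimensional subspace of its complement in $\mathbb R^S$. The first summand contributes $O(1/(pm))$ to $\pi_i$, and (F3) estimates the second. This proves the bound on $\pi_i$.

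It follows that $\|T^\top e_i\|^2\lesssim\pi_i/p\lesssim k/(p^2m)$. If $\phi=(0,\xi)$, the invariance of $Z$ under right rotations lets us take $\xi$ independent and uniform. The last bound in (7) then follows from (F3).

It remains to treat $\phi=(z,0)$. Consider
$$\phi'=W^\top P_Y^\perp U(I-\alpha\alpha^\top)^{-1}z=(z,\xi').$$
Here $\xi'=O(1)$ depends only on $\alpha$, so the previous case covers $(0,\xi')$. The vector $T\phi'$ lies in the span of $S[U,Y]$, is orthogonal to $Y$, and has norm $\lesssim p^{-1/2}$. It therefore equals $P_{SY}^\perp SUz'$ with $\|z'\|\lesssim1/p$.

For each column $u$ of $SU$, rotation invariance gives $P_{SY}^\perp u=au+u'$. Here $0\le a\le1$, $\|u'\|\le\|u\|$, and the direction of $u'$ is uniform in $\mathbb R^S\cap u^\perp$. Thus $\|P_{SY}^\perp u\|_\infty\lesssim m^{-1/2}$, which completes the proof. ∎

### 3.3. Averaging over the Columns

A subscript $j$ now refers to $S=S_j$. A *weight* is one of the $r^2$ sequences $w_j=V_{ja}V_{jb}$, so $|w_j|\lesssim1/n$. For each weight, define
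$$\mathcal B(\phi,\psi)=\sum_jw_j(T_j-W)\phi\,(\Delta_j\psi)^\top.$$
Let $\mathcal F=\mathbb R^r\oplus\operatorname{range}(\alpha^\top)\subseteq\mathbb R^{k+r}$. This space has dimension $2r$ and is independent of $(Z,\Omega)$.

**Lemma 3.** *W.h.p., for all weights, all unit $f\in\mathcal F$ and all unit $\phi,\psi\in\mathbb R^{k+r}$,*
$$\sum_jw_j\Delta_j=O(\delta^3\rho),\qquad \sum_jw_j(T_j-W)=O(\nu),\qquad \sum_jw_j(Q_j-qP_W^\perp)=O(\nu),\tag{8}$$
$$\|[(T_j-W)f]\|+\|[\Delta_jf]\|\lesssim\nu\sqrt n,\tag{9}$$
$$n^{-1/2}\|[\Delta_j\phi]\|+\|\mathcal B(\phi,\psi)\|_F\lesssim\nu+\rho.\tag{10}$$

*Proof.* Fix a unit vector $f\in\mathbb R^{k+r}$, and let $S$ be a Bernoulli($p$) set. By Markov's inequality, w.h.p. $W$ has the following property: conditionally on $W$, the conclusions of Lemma 2 for $f$ hold w.h.p. for $S$ and for all sets that differ from it in one element. Condition on such a $W$.

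In expectations, we set $T$, $Q$ and $\Gamma^{-1}$ to zero on sets where these conclusions fail. All quantities are then polynomially bounded. The exceptional sets therefore change the identities below by at most $(mn)^{-10}$.

*Means.* For $i\in S$, the Sherman–Morrison formula gives
$$\Gamma_{S\setminus i}^{-1}=\Gamma^{-1}+\frac{p\,T^\top e_ie_i^\top T}{1-\pi_i},\qquad T_{S\setminus i}=T-\frac{p\,Qe_ie_i^\top T}{1-\pi_i}.\tag{11}$$
Let $H_S=[\,W\Gamma^{-1}/p,\ I-WT^\top]$, so that $SH_S=[T,\,pQ]$. By (11), $e_i^\top H_{S\setminus i}=e_i^\top H_S/(1-\pi_i)$ for $i\in S$. Since $S\setminus i$ is independent of the event $i\in S$,
$$(1-p)\,\mathbb E\Big[\mathbf 1_{i\in S}\frac{e_i^\top H_S}{1-\pi_i}\Big]=p\,\mathbb E\big[\mathbf 1_{i\notin S}\,e_i^\top H_S\big].$$
Equivalently, $\mathbb E[DSH_S]=p\,\mathbb EH_S$, where $D$ is diagonal with entries $p+(1-p)/(1-\pi_i)$.

By (7), these entries equal $q^{-1}+O(\zeta)$ on $S$, where $\zeta=\sqrt k/(pm)$. We have $\mathbb E\|Sy\|^2=p$ for unit $y$, as well as $\|T\|\lesssim p^{-1/2}$ and $0\preceq pQ\preceq S$. Testing against unit vectors therefore gives
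$$q^{-1}\mathbb ET=W\,\mathbb E\Gamma^{-1}+O(\zeta),\qquad q^{-1}\mathbb EQ=I-W\,\mathbb ET^\top+O(\zeta).$$
Multiplying the first identity by $W^\top$ and substituting back, we find
$$\mathbb E\Delta=O(\zeta),\qquad \mathbb ET=W+O(\zeta),\qquad \mathbb EQ=qP_W^\perp+O(\zeta).$$

Now apply (F2), using $\|\Delta\|\lesssim\rho/\sqrt p$, $\|T\|\lesssim p^{-1/2}$, $\|Q\|\le1/p$ and $\mathbb EQ^2\preceq I/p$. The three sums in (8) deviate from their means by $O(\nu\rho)$, $O(\nu)$ and $O(\nu)$. Since $\zeta\le\min(\nu,\delta^3\rho)$, this proves (8).

*Fixed directions.* By (F4), (7) and (11), unit vectors $y,\psi$ satisfy
$$\operatorname{Var}(y^\top Tf)\lesssim\frac{\mathbb E\|Sy\|^2}{p^2m}=\frac1{pm},\qquad \operatorname{Var}(\psi^\top\Gamma^{-1}f)\lesssim\frac{\mathbb E\|T\psi\|^2}{m}\lesssim\frac1{pm}.$$
So $(T-W)f$ and $\Delta f$ have second-moment matrices $O(1/(pm))$ and norms $\lesssim p^{-1/2}$. By (F2), (9) holds w.h.p. for any fixed $f$. Applying this to an orthonormal basis of the independent space $\mathcal F$ proves (9).

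*All directions.* Now condition on $\Omega$. Let $\mathcal Z$ be the set of frames $Z$ for which all $\Gamma_j$ satisfy the spectral bounds of Lemma 2. Let $\mathcal Z_\phi\subseteq\mathcal Z$ be the subset on which the bound (9) holds for $f=\phi$.

W.h.p. $\Omega$ is such that every $\mathcal Z_\phi$ has measure at least $1/2$. Indeed, linearity and right invariance reduce this assertion to $r+1$ fixed vectors. On $\mathcal Z_\phi$, the left side of (10) is $\lesssim\nu$ for every $\psi$, because
$$\|\mathcal B(\phi,\psi)\|_F\lesssim n^{-1}\|[(T_j-W)\phi]\|\,\|[\Delta_j\psi]\|_F.\tag{12}$$

Between $Z,Z'\in\mathcal Z$, the matrices $\Delta_j$ and $\sqrt p\,T_j$ change by $O(\|S_j(Z-Z')\|/\sqrt p)$. By (3), the left side of (10) changes by $O(\|Z-Z'\|_F)$.

Take a $1/4$-net of the unit sphere of size at most $9^{k+r}$. By (F3), w.h.p. $Z$ belongs to $\mathcal Z$ and is within $L\rho$ of $\mathcal Z_\phi$ for every $\phi$ in the net. This proves (10) on the net. Its left side is a seminorm in $\phi$, so the bound extends to the sphere. ∎

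### 3.4. The Reduced Gradient

We now work on the events of Lemmas 2 and 3, and the rest of the analysis below the threshold is deterministic. Write $A=W\Theta+E$ with $W^\top E=0$. Let $\phi\in\mathbb R^{(k+r)\times r}$ be an orthonormal basis of $\ker\Theta^\top$.

Call $\Theta$ *flat* if $\|\Theta^\top\Theta-I\|\le1/8$ and $\|P_{\mathcal F}^\perp\phi\|\le\delta$. If $\Theta$ is flat and $\|E\|_F\le\sqrt{\delta p}$, then both $W\Theta$ and $A$ are regular. Put
$$\Lambda=\operatorname{diag}(\Sigma^2,0_{k\times k}),\qquad \beta=\min\big(\delta\sqrt p,\ \sqrt{\delta^3\rho}\big).$$
By (2), each of $\nu$, $\gamma$ and $\min(\delta\rho,\delta^2)$ is at most $\beta$.

**Lemma 4.** *Let $\Theta$ be flat.*

*(i) We have $P_W^\perp R^*(W\Theta)=O(\delta)$ and $P_W^\perp\Phi(W\Theta)=O_F(\beta)$.*

*(ii) If $\|E\|_F\lesssim\beta$, then $W^\top\Phi(A)=qP_\Theta^\perp\Lambda\Theta(\Theta^\top\Theta)^{-1}+O_F(\delta^2\rho)$.*

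*(iii) If in addition $x\lesssim\delta$, then $\Phi(A)=qX\Sigma^2U^\top A(A^\top A)^{-1}+O_F(\delta x)$.*

The error in (ii) is much smaller than the initial overlap $\rho$ of $A_0$ with $U$. This is what permits a random start.

*Proof.* Put $z_j=W^\top M_j=(\Sigma v_j,0)$. At $W\Theta$, column $j$ minimizes $(z_j-z)^\top\Gamma_j(z_j-z)$ subject to $\phi^\top z=0$. With the multiplier $y_j=(\phi^\top\Gamma_j^{-1}\phi)^{-1}\phi^\top z_j=O(n^{-1/2})$, this gives
$$R_j^*=T_j\phi y_j,\qquad b_j^*=\Theta^+(z_j-\Delta_j\phi y_j),\qquad F(W\Theta)=\tfrac12\sum_jz_j^\top\phi y_j.\tag{13}$$
These formulas hold for any basis $\phi$ of $\ker\Theta^\top$.

Split each column of $\phi$ as $\phi_a=f_a+g_a$, with $f_a\in\mathcal F$ and $\|g_a\|\lesssim\delta$. Put $D_j=\phi^\top\Delta_j\phi$. By (3), (9) and (10),
$$\|[(T_j-W)\phi_a]\|\lesssim\delta\sqrt n,\qquad \Big(\frac1n\sum_j\|D_j\|^2\Big)^{1/2}\lesssim\nu+\delta^2\rho\lesssim\beta.\tag{14}$$
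With $J=q(\phi^\top\phi)^{-1}$, the resolvent identity gives
$$(\phi^\top\Gamma_j^{-1}\phi)^{-1}=J-JD_jJ+O(\|D_j\|^2).\tag{15}$$

(i) The first bound follows from (13) and (14). For the second, replace $y_j$ by $J\phi^\top z_j$ in $P_W^\perp\sum_jR_j^*b_j^{*\top}$. By (3), (14) and (15), this costs $O_F(\beta)$.

What remains is a sum of $O(1)$ terms $\sum_jw_j(T_j-W)\phi_a$ and $\mathcal B(\phi_a,\phi_b)$, multiplied on the right by matrices of norm $\lesssim1$. Terms of the first kind are $O(\nu)$ by (8). Also $\mathcal B(f_a,\phi_b)=O_F(\nu)$ by (9) and (12).

For $\mathcal B(g_a,\phi_b)$ we have two bounds. First, (10) gives $\delta(\nu+\rho)$. Second, split $\phi_b=f_b+g_b$, and for the part $f_b$ interchange the two norms in (12). This gives $\delta\nu/\sqrt p+\delta^2\lesssim\delta^2$. The smaller of the two bounds is $\lesssim\beta$.

(ii) Let $F_0(\Theta)=\frac q2\operatorname{tr}((I-\Theta\Theta^+)\Lambda)$. Insert (15) into (13). The linear term is controlled by (8) and the quadratic term by (14). Hence
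$$F(W\Theta)=F_0(\Theta)+O(\delta^3\rho).$$

The $j$th summand of $F$ is a rational function of $S_jA/\sqrt p$. It is holomorphic and $O(1/n)$ on a complex spectral-norm ball of radius $\gtrsim1$ around $S_jW\Theta/\sqrt p$. Its first-order Taylor remainder in the direction $E$ is therefore $O(\|S_jE\|^2/(pn))$. By (3) and part (i),
$$F(W\Theta+E)-F_0(\Theta)=O(\delta^3\rho+\beta\|E\|_F+\|E\|_F^2)=O(\delta^3\rho).\tag{16}$$

To pass to the gradient, fix a real $H$ with $\|H\|_F=1$. For complex $|z|\le\delta$, put $\Theta_z=\Theta+zH$ and $\phi_z=(I-\Theta_z\Theta_z^+)\phi$, with transposes taken without conjugation.

Every matrix inverted above changes by $O(\delta)$, so its inverse remains $O(1)$. The identities used are rational in $z$, so they persist. The estimates (8)–(10) extend to complex vectors by multilinearity, and $\phi_z=\phi+O(\delta)$ has the same kind of splitting as $\phi$. Thus (i) and (16) hold for $\Theta_z$.

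Cauchy's estimate now bounds the derivative at $z=0$ of the left side of (16) by $O(\delta^2\rho)$. Since $-\nabla F_0=qP_\Theta^\perp\Lambda\Theta(\Theta^\top\Theta)^{-1}$, this proves (ii).

(iii) Put $Q_j(A)=(S_j-P_{S_jA})/p$. Then
$$Q_j(W\Theta)=Q_j+T_j\phi(\phi^\top\Gamma_j^{-1}\phi)^{-1}\phi^\top T_j^\top.$$
The difference $Q_j(A)-Q_j(W\Theta)$ is supported on $S_j\times S_j$ and is $O(\delta/p)$. By (3), (8), (14) and (15),
$$\sum_jV_{ja}V_{jb}\,Q_j(A)=q\,\mathbf 1_{a=b}\,P_A^\perp+O(\delta).$$
Since $R_j^*=Q_j(A)X\Sigma v_j$, we obtain $R^*V=qX\Sigma+O_F(\delta x)$.

Next, $x\lesssim\delta$ implies $\|y_j\|\lesssim\delta/\sqrt n$. Hence $\|R^*(A)\|\lesssim\delta$ by (3), (5) and (13). Multiplying $R^*$ by $B^*=V\Sigma U^\top A(A^\top A)^{-1}+O_F(x)$, which is (6), proves (iii). ∎

### 3.5. The Trajectory below the Threshold

The kernel of $\Theta_0^\top$ is spanned by
$$\psi_0=\begin{bmatrix}\Psi_0\\ \alpha^\top(\alpha\alpha^\top)^{-1/2}\end{bmatrix},\qquad \Psi_0=-(I-\alpha\alpha^\top)^{1/2}(\alpha\alpha^\top)^{-1/2}.$$
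By Lemma 2, all singular values of $\Psi_0$ are $\asymp1/\rho$, and $x_0\gtrsim1$.

Define the reference sequence $\bar\psi_t=(I-\theta q\Lambda)^t\psi_0$. Its columns lie in $\mathcal F$, and its singular values are at least one. Its upper block is $\Psi_t=(I-\theta q\Sigma^2)^t\Psi_0$.

**Tracking the reference.** Let $N'=\lceil L^5/\theta\rceil$, and note that $\theta\sum_{s\le N'}\epsilon_s\lesssim\gamma$. We show by induction that $\Theta_t$ is flat and $\|E_t\|_F\le\sqrt{\delta p}$ for $t\le N'$. This holds at $t=0$, where $E_0=0$. Suppose that it holds up to a time $t<N'$, so that Lemma 1 applies.

For regular $A,A'$, expansion and the normal equations give
$$\langle\Phi(A)-\Phi(A'),A-A'\rangle=-p\|R^*-R^{*\prime}\|_F^2+\langle R^*+R^{*\prime},(A-A')(B^*-B^{*\prime})^\top\rangle.$$
Take $A=A_s$ and $A'=W\Theta_s$. Since $E_s=P_W^\perp E_s$, Lemma 4(i) and (5) bound the right side above by $O(\sqrt\delta)\|E_s\|_F^2$. With Lemma 1, this yields
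$$\|E_{s+1}\|_F\le(1+\theta O(\sqrt\delta))\|E_s\|_F+\theta O(\beta+\epsilon_s).$$
Hence $\|E_s\|_F\lesssim\beta$ and $\Theta_s^\top\Theta_s=I+O(\delta^3\rho)$ for $s\le t+1$. Lemma 4(ii) now gives
$$\Theta_{s+1}=\Theta_s+\theta qP_{\Theta_s}^\perp\Lambda\Theta_s+\theta O(\delta^2\rho+\epsilon_s).$$

Define $\psi_{s+1}=P_{\Theta_{s+1}}^\perp(I-\theta q\Lambda)\psi_s$. Then $\Theta_s^\top\psi_s=0$ and $\|\psi_s\|\le\|\psi_0\|\lesssim1/\rho$. In $\Theta_{s+1}^\top(I-\theta q\Lambda)\psi_s$, the two terms $\pm\theta q\Theta_s^\top\Lambda\psi_s$ cancel. Since $\theta\le\epsilon_s$, we get
$$\psi_{s+1}=(I-\theta q\Lambda)\psi_s+\theta O(\delta^2+\epsilon_s/\rho).$$
The matrix $I-\theta q\Lambda$ is a contraction, so $\psi_s=\bar\psi_s+O(\delta^2)$ for $s\le t+1$. Thus $\psi_{t+1}$ spans $\ker\Theta_{t+1}^\top$, and an orthonormal basis of this kernel is within $O(\delta^2)$ of $\mathcal F$. This closes the induction.

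Since $\beta\le\delta^{3/2}$, we have also shown that
$$X_t=W\bar\psi_t(I+\Psi_t^\top\Psi_t)^{-1}\Psi_t^\top+O(\delta^{3/2}),\qquad t\le N'.\tag{17}$$

Both $\Psi_t$ and its last row have norm $\asymp(1-\lambda)^t/\rho$. Let $N$ be the first time at which $\|\Psi_t\|\le\delta$. Then $(1-\lambda)^N\asymp\delta\rho$, so $1\le\theta N\le L^4$. By (17),
$$x_t\asymp\|X_te_r\|\asymp\min\{1,(1-\lambda)^t/\rho\},\qquad t\le N.\tag{18}$$

**Linear convergence.** For $N\le t\le N'$ we have $x_t\lesssim\delta$ and $\epsilon_t\lesssim\gamma$. For a small increment $H$,
$$P_{A+H}-P_A=P_A^\perp HA^++(P_A^\perp HA^+)^\top+O_F(\|H\|_F^2).$$
Insert Lemma 1 and Lemma 4(iii), and use $U^\top A(A^\top A)^{-2}A^\top U=I+O(\delta)$. This gives
$$X_{t+1}=X_t(I-\theta q\Sigma^2)+\theta O_F(\delta x_t).\tag{19}$$
In particular,
$$x_{t+1}\le(1-(1-1/L)\lambda)\,x_t,\tag{20}$$
and so $x_{N'}\le e^{-L^2/4}\le m^{-3}$.

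After time $N'$, the hypotheses of Lemma 4(iii) persist as long as $\|A_t-A_{N'}\|_F\le1/m$, because $1/m\le\min(\beta,\delta^2)$. While they persist, (20), (6) and Lemma 1 bound the total movement after $N'$ by $O(x_{N'})$, which is below $1/m$. By induction, (19) and (20) hold for all $t\ge N$.

**The matching lower bound.** Let $s$ be the least index such that $\sigma_a^2-\sigma_{a+1}^2\le\sigma_r^2/(2rL)$ for all $s\le a<r$. Then $\sigma_s^2\le(1+1/(2L))\sigma_r^2$. Moreover, either $s=1$ or $\sigma_{s-1}^2-\sigma_s^2\gtrsim1$.

Let $u_t$ be the Frobenius norm of columns $s,\dots,r$ of $X_t$, and let $u_t'$ be that of the other columns. By (18), $u_N'\le L_4u_N$ for some $L_4=L^C$. Whenever $u_t'\le L_4u_t$, (19) gives
$$u_{t+1}\ge(1-\theta q\sigma_s^2-\theta O(\delta))u_t,\qquad u_{t+1}'\le(1-\theta q\sigma_{s-1}^2+\theta O(\delta))L_4u_t.$$
The second bound is needed only when $s>1$. By the gap, $u_{t+1}'\le L_4u_{t+1}$. Therefore
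$$u_{t+1}\ge(1-(1+1/L)\lambda)\,u_t\qquad\text{for all }t\ge N.\tag{21}$$

Finally, $\|A_tB_t^\top-M\|_F\ge\|X_t\Sigma\|_F$. Together with (6) and Lemma 1, this shows that
$$\|A_tB_t^\top-M\|_F\asymp x_t\qquad\text{for all }t\ge0.\tag{22}$$

### 3.6. The Trajectory above the Threshold

Now let $(1+1/L)pm\le k\le m$, so that $\rho\ge\sqrt p$. By (F1) and $A_0=Y(Y^\top Y)^{-1/2}$, w.h.p. the $|S_j|$ singular values of each observed block $S_jA_0$ are $\asymp\rho$. The upper bound is trivial when $k>m/4$.

**The left factor barely moves.** Suppose that $\sum_{s<t}\|A_{s+1}-A_s\|_F\le\delta\rho$. Then the same singular value bounds hold up to time $t$. The residual $u_j=S_j(M_j-Ab_j)$ satisfies
$$b_{j,+}=b_j+hA^\top u_j,\qquad u_{j,+}=(I-hS_jAA^\top S_j)u_j-S_j(A_+-A)b_{j,+}.$$
Put $\bar u_s=\max_j\|u_{j,s}\|$ and $\bar b=\max_{j,\,s\le t}\|b_{j,s}\|$. Summing gives
$$h\rho^2\sum_{s\le t}\bar u_s\lesssim\sqrt{p/n}+\delta\rho\bar b,\qquad \bar b\lesssim h\rho\sum_{s\le t}\bar u_s.$$
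Hence $h\sum_s\bar u_s\lesssim\rho^{-2}\sqrt{p/n}$ and $\bar b\lesssim n^{-1/2}$.

By (3), $\|R_sB_s\|_F\lesssim\sqrt{n/p}\,\bar u_s$, so $\theta\sum_s\|R_sB_s\|_F\lesssim\gamma$. By (4), $\|K_+\|_F\le(1-h)\|K\|_F+3\theta\|RB\|_F$, so $h\sum_s\|K_s\|_F\lesssim\gamma$. The path length of $A$ up to time $t+1$ is therefore $\lesssim\gamma\le\delta^3\rho$.

By induction, these bounds hold for all time. Both factors converge, and the residuals and $K$ tend to zero. So the limit is a global minimizer.

**The limit.** The vector $b_{j,\infty}=h\sum_sA_s^\top u_{j,s}$ is within $O(\delta^3n^{-1/2})$ of the range of $A_0^\top S_j$. It also satisfies $S_jA_0b_{j,\infty}=S_jM_j+O(\delta^3\rho n^{-1/2})$. Consequently,
$$A_\infty B_\infty^\top=[\hat M_j]+O_F(\delta^3),\tag{23}$$
where $\hat M_j$ is the shortest vector in the span of $A_0$ that agrees with $M_j$ on $S_j$.

Let $M_j\ne0$ and $d=|S_j|$. The vectors whose restriction to $S_j$ is parallel to $S_jM_j$ form a space of dimension $m-d+1$. The span of $A_0$ meets it in a uniform subspace of dimension $k-d+1$. The ratio $\|S_jM_j\|^2/\|\hat M_j\|^2$ is the squared norm of the projection of $S_jM_j/\|S_jM_j\|$ onto that subspace. By (F3) and typicality,
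$$\|\hat M_j\|^2=\Big(p\,\frac{m-pm}{k-pm}+O(\nu)\Big)\|M_j\|^2.$$
The part of $\hat M_j$ outside $S_j$ is rotation invariant, so $\langle\hat M_j,M_j\rangle=(p+O(\nu))\|M_j\|^2$ w.h.p. Therefore
$$\|\hat M_j-M_j\|^2=\Big(1-p+p\,\frac{m-k}{k-pm}+O(\nu)\Big)\|M_j\|^2.\tag{24}$$

### 3.7. Main Result

We now return to the original scaling.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $M$ and $\Omega$ be as in Section 2, let $L\ge C_0\mu r\kappa\log(mn)$, and suppose that*
$$p\min(m,n)\ge L^{C_0}\sqrt m,\qquad c^2\ge L^{C_0}\sigma_1^2\sqrt{m/k},\qquad 0<\eta\le\frac1{4c}.$$
*Then the iterates of Algorithm 1 satisfy the following with probability at least $1-1/L$.*

*(a) Suppose that $r\le k\le(1-1/L)pm$. Put*
$$\lambda=\frac{\eta\sigma_r^2}{c}\cdot\frac{pm-k}{m-k},\qquad \mathcal E_t^\pm=\min\Big\{1,\ \sqrt{m/k}\,\big(1-(1\pm1/L)\lambda\big)^t\Big\}.$$
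*Then, for every $t\ge0$,*
$$L^{-C_0}\,\mathcal E_t^+\ \le\ \frac{\|A_tB_t^\top-M\|_F}{\|M\|_F}\ \le\ L^{C_0}\,\mathcal E_t^-.$$
*In particular, $A_tB_t^\top\to M$ at an asymptotic linear rate between $1-(1+1/L)\lambda$ and $1-(1-1/L)\lambda$.*

*(b) Suppose that $(1+1/L)pm\le k\le m$. Then $(A_t,B_t)$ converges to a global minimizer of the objective, and*
$$\left|\frac{\|A_\infty B_\infty^\top-M\|_F^2}{\|M\|_F^2}-\Big(1-p+p\,\frac{m-k}{k-pm}\Big)\right|\le\frac1L.$$

*Proof.* Part (a) follows from (18) and (20)–(22), since $\theta q/\kappa^2$ equals the stated $\lambda$. Part (b) follows from (23) and (24). The event concerning $\alpha$ in Lemma 2 fails with probability at most $1/(2L)$. All other events hold w.h.p. and together fail with probability at most $1/(2L)$. ∎

## 4. THE IMPACT OF $k$

The following consequences hold under the hypotheses of Theorem 1.

**Recovery is not governed by parameter counting.** For square matrices and $pm/2<k\le(1-1/L)pm$, the model has more parameters than the expected number of observations, yet recovery is exact. For tall matrices with $n\le(1-1/L)pm$, one may take $k=n$. Every matrix that agrees with the data then comes from a global minimizer, and GD still converges to $M$. No early stopping or vanishing initialization is involved.

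**Extra width has an explicit cost.** At fixed $\eta$ and $c$, the sampling ratio $p$ in the rate is replaced by $(pm-k)/(m-k)$. Overestimating the rank costs almost nothing in rate while $k\ll pm$. The speed then falls to zero linearly as $k$ approaches $pm$.

**The transition is abrupt.** The limiting error is zero below the threshold and large just above it. For every width in part (b), it is asymptotically no smaller than the error of filling the missing entries with zeros.

## 5. CONCLUSION

Under dense sampling and a large scale $c$, GD on the objective of [1], started from a random frame and a zero factor, has a sharp width threshold at the number of observations per column. Below it, GD recovers the matrix exactly without knowing its rank, at an explicit linear rate. Above it, GD interpolates with an explicit error.

The theorem does not cover the window $|k/(pm)-1|<1/L$ or the balanced choice of $c$, and we have not optimized $C_0$. For square matrices, it needs $p$ to exceed $m^{-1/2}$ by a power of $L$, in part because we control each observed block $S_jE_t$ through $\|E_t\|_F$. Whether the same threshold holds for sparser sampling remains open.
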